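\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem,algorithm,algpseudocode,hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{fact}[theorem]{Fact}
\newtheorem*{theorem*}{Theorem}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\C}{\mathcal{C}}
\newcommand{\Hist}{\mathcal{H}}
\newcommand{\Err}{\mathcal{E}}
\newcommand{\Lag}{\mathcal{L}}
\newcommand{\Grid}{\mathsf{G}}
\newcommand{\Opt}{\mathsf{Opt}}
\newcommand{\LW}{\mathsf{LW}}
\newcommand{\eps}{\varepsilon}
\newcommand{\Ot}{\widetilde{O}}
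\newcommand{\tv}{\widetilde{v}}
\newcommand{\one}{\mathbf{1}}

\title{Horizon-Free Bidding under RoS Constraints with Unknown Values:\\ Optimal Rates and a Characterization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
An advertiser bids in a stream of auctions to maximize value under budget and Return-on-Spend (RoS) constraints, and learns the value of an impression only by winning it. Existing guarantees grow with the number $T$ of auctions, which can exceed the value won by many orders of magnitude. We determine when $T$ can be removed. For an arbitrary class of contextual value models we define a \emph{discovery cost}, a one-sided relative of the eluder dimension. We prove that, in truthful auctions, guarantees independent of $T$ exist if and only if this cost is finite, for i.i.d.\ and adaptive competition alike. A single algorithm attains them without a Slater point, and it extends to non-truthful auctions. For $d$-dimensional linear values it has regret $\Ot(d\sqrt{\Opt}+d^2)$ and constraint violation $\Ot(d\sqrt{\mathsf{Spend}}+d^2)$, and we prove a matching lower bound. In the non-contextual model of Vijayan et al.\ (WWW 2025), with optimal per-round value $V$, the regret is $\Ot(\sqrt{TV}+1)$ in place of $\Ot(\sqrt{T/V})$. This refutes their conjecture that an inverse dependence on $V$ is unavoidable. Finally, when all advertisers run the algorithm, the market attains half of the optimal liquid welfare up to lower-order terms.
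\end{abstract}

\section{Introduction}

Most online advertisements are bought by automated bidders. The advertiser names a budget and a Return-on-Spend (RoS) target, and an algorithm bids in each auction so as to collect as much value as these constraints permit. The value of an impression, such as the chance that it leads to a conversion, is rarely known in advance. It has to be learned from the impressions that the bidder wins and pays for.

Vijayan et al.~\cite{V25} formalized this problem for i.i.d.\ auctions without contexts. They proved regret and RoS violation of order $\sqrt{\bar v\,T\log(|\B|T)/V}$, where $T$ is the number of auctions, $\B$ the bid set, $\bar v$ the mean value, and $V$ the optimal value per round. They conjectured that the dependence on $V$ cannot be avoided, and they asked for extensions to contexts, adversarial environments, and multiple advertisers.

There is a difficulty with any bound of order $\sqrt T$. Consider a campaign that enters $10^9$ auctions and can hope for $10^3$ conversions. Then $\sqrt T$ is thirty times the value of the whole campaign, and a bidder that never bids meets the guarantee. A useful guarantee must be small relative to the advertiser's own value and spend, however many auctions go by. We call such a guarantee \emph{horizon-free}.

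We study this question with contextual values from an arbitrary model class $\F$, and with contexts and competitors that may adapt to the past. Our goal is to identify the classes that admit horizon-free bidding and the rates that they admit.

\subsection{Our Main Result}

Let $\Opt$ be the value of a benchmark that knows the true model and meets the constraints in expectation in each round. For i.i.d.\ auctions this includes the usual fluid benchmark, with $\Opt=TV$. Our answer is stated through the \emph{discovery cost} $D$ of $\F$ (Definition~\ref{def:D}). It measures how much a buyer can overpay on impressions whose prices are each justified by some model that the earlier purchases cannot rule out.

\begin{theorem*}[Informal; see Theorems~\ref{thm:main}, \ref{thm:every}, \ref{thm:char}, \ref{thm:iid} and~\ref{thm:welfare}]
Let $\F$ be any class of value models.
\begin{enumerate}[leftmargin=*,itemsep=1pt]
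\item In truthful auctions, horizon-free bidding is possible if and only if $D$ is finite at every scale. The condition is the same for i.i.d.\ and for adaptive environments.
\item At all times, Algorithm~\ref{alg:main} is within a factor $1+2\eps$ of the benchmark and of both constraints, up to an additive $\Ot(D\log|\F|+1/\eps)$. For every class, every horizon-free bidder can be made to pay an additive $\Omega(D)$. Non-truthful auctions add only the cost of forecasting the competition.
\item For $d$-dimensional linear values, the regret is $\Ot(d\sqrt{\Opt}+d^2)$ and the constraint violation is $\Ot(d\sqrt{\mathsf{Spend}}+d^2)$. Up to logarithms, no bidder improves the larger of the two.
\item If all advertisers run Algorithm~\ref{alg:main}, the liquid welfare is at least half of the optimum, up to lower-order terms.
\end{enumerate}
\end{theorem*}

For infinite classes, a covering number replaces $|\F|$. In truthful auctions, the hidden logarithms involve the number of auctions \emph{won} and not $T$.

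\paragraph{Comparison to prior work.}
In the model of~\cite{V25}, our regret is $\sqrt{TV\log|\B|}+\log|\B|$ up to logarithmic factors, and our violation obeys the same bound with the spend in place of $TV$. No negative power of $V$ is needed. To our knowledge, earlier guarantees for RoS-constrained bidding all grow polynomially with $T$, even with known values~\cite{FPW23,AFZ25,LPSZ24}. The recent work of Hu et al.~\cite{Hu26} on unknown values in first-price auctions assumes a Slater point for the RoS constraint and a budget linear in $T$. We need neither assumption.

\paragraph{Our core strengths.}
The results are tight, and they are not obtained by writing $\Opt$ for $T$ in known rates. Two-action contextual bandits admit regret $\Ot(\sqrt{T\log|\F|})$ for every class, and $\Ot(\sqrt{dT})$ for linear models~\cite{FR20}. In horizon-free bidding, a class with $d+1$ models can cost $\Omega(d)$, thresholds on a line are not learnable, and the linear rate has a factor $d$ rather than $\sqrt d$. The algorithm does not need to know $\Opt$, the horizon, or the tolerance $\eps$.

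\paragraph{Computational aspects.}
In a truthful auction the bid is an upper confidence bound on the value times an explicit multiplier. For linear and logistic models, the confidence bound is the value of one convex program.

\subsection{Key Technical Contributions}

The first ingredient is a pacing rule whose error scales with the advertiser's spend and which needs no bound on the dual variables. We obtain the multipliers from a family of bettors, one for each learning rate, who wager that a constraint is being violated. When their wealth crosses a threshold, we restart them and roughly halve the weight on the objective. A crossing certifies that the bidder has collected \emph{more} value than the benchmark, and this surplus pays for the next phase. The surplus doubles from phase to phase, so the number of phases is logarithmic in the value collected. The same lemma, applied to the option of buying at the market price, gives the welfare theorem.

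The second ingredient is the discovery cost. A short thinning argument shows that it bounds the price of optimism. Conversely, a horizon-free bidder is forced to be optimistic. If a plausible model justifies a price, then the bidder must eventually pay that price, because the offer might be repeated indefinitely. Contexts with rapidly decreasing probabilities reproduce this effect in an i.i.d.\ stream. Finally, finite discovery cost implies small sequential covers, so the characterization needs no separate entropy assumption.

\subsection{Related Work}

Dual-based pacing with known values is developed in~\cite{BG19,BLM20}, and for RoS constraints in~\cite{FPW23,AFZ25}. Unconstrained bidding with unknown values is studied in~\cite{WPR16,FPS18,ACG21,Wen26}. Its feedback is that of apple tasting~\cite{HLL00}. For general long-term constraints, including results without a Slater point, see~\cite{C22,B24,SV24,YLL26,SS26}. Bounds that scale with $\Opt$ are classical for packing constraints~\cite{BKS18,DJSW19}. The RoS constraint is not of that type, since its right-hand side is the unknown value itself.

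Our bettors use the Prod update~\cite{CMS07} with a mixture over learning rates, as in Squint~\cite{KvE15}. Letting multipliers grow exponentially and charging them to negative regret is an idea found in~\cite{FPW23,SV24}. Our phases are a scale-free, high-probability form of it.

The discovery cost is modeled on the eluder dimension of Russo and Van Roy~\cite{RV13}. Our likelihood confidence sets are standard~\cite{Z06,LCSJ22}, and Wang et al.~\cite{W23} combine such sets with eluder arguments to obtain small-loss bounds. The closest lower bounds are those of Foster et al.~\cite{FRSX21} and Jia et al.~\cite{JQRW24}, who show that the eluder dimension enters gap-dependent and variance-dependent regret. Theorem~\ref{thm:every} is in their spirit. With nonnegative rewards, first-order bounds need no such dimension~\cite{FK21}. Bidding differs because exploration costs money even when there is little to gain.

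Gaitonde et al.~\cite{G23} and Lucier et al.~\cite{LPSZ24} prove that pacing dynamics attain half of the optimal liquid welfare, with an additive loss of order $\sqrt T$ per bidder. Their bidders do not learn a value model, and they meet the constraints exactly. The factor one half, and the idea of charging lost welfare to revenue, come from the equilibrium analysis of~\cite{ABM19}.

\section{Preliminaries}\label{sec:prelim}

There are $T\le\infty$ rounds, a context space $\mathcal Z$, and a bid set $\B\ni0$. The bidder knows a class $\F$ of functions $\mathcal Z\to[0,1]$ that contains the true value model $f^\star$. Let $\Hist_{t-1}$ be the full history before round $t$. Round $t$ proceeds as follows.
\begin{itemize}[leftmargin=*,itemsep=1pt]
\item The environment draws a context $z_t$, an allocation function $x_t:\B\to[0,1]$, and a payment function $p_t:\B\to[0,1]$ with $p_t(0)=0$. Their joint law may depend arbitrarily on $\Hist_{t-1}$. We write $q_t=x_tp_t$.
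\item The bidder sees $z_t$ and bids $b_t$. It wins ($y_t=1$) with probability $x_t(b_t)$, and otherwise $y_t=0$.
\item If it wins, it pays $p_t(b_t)$ and sees a value $v_t\in[0,1]$. Given everything that precedes it, $v_t$ has mean $f^\star(z_t)$.
\end{itemize}
The number of wins, the value, and the spend are
\[
N_t=\sum_{s\le t}y_s,\qquad W_t=\sum_{s\le t}v_sy_s,\qquad S_t=\sum_{s\le t}p_s(b_s)y_s .
\]
As in~\cite{V25}, the RoS target is normalized to one and the budget per round is $\rho\in[0,1]$. The constraints are $S_t\le W_t$ and $S_t\le\rho t$. We fix $\delta\in(0,1)$ and assume that all suprema are measurable.

For $u,w\in[0,1]$, let $\Delta(u,w)=(\sqrt u-\sqrt w)^2$ and $h^2(u,w)=\Delta(u,w)+\Delta(1-u,1-w)$. Then $h$ is the Hellinger metric on Bernoulli laws, and $(u-w)^2\le h^2(u,w)\le2|u-w|$. Since $u-w\le2\sqrt{u\,\Delta(u,w)}$, we have
\begin{equation}\label{eq:amgm}
(1-\eta)u\le w+\Delta(u,w)/\eta\qquad\text{for all }\eta>0 .
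\end{equation}

\paragraph{Auction formats.} We treat two settings together.
\begin{itemize}[leftmargin=2.2em,itemsep=1pt]
\item[(T)] \emph{Truthful auctions.} Here $\B=[0,1]$, and for every $\theta\ge0$ the bid $\min\{\theta,1\}$ maximizes $\theta x_t(b)-q_t(b)$. After bidding, the bidder sees $x_t(b_t)$ and $q_t(b_t)$. Nothing is assumed about the competition. For uniform notation we set $\hat x_t=\bar x_t=x_t$, $\hat q_t=\bar q_t=q_t$, and $\Err=0$.
\item[(G)] \emph{General auctions.} Here $\B$ is finite, and $\bar x_t,\bar q_t$ are the means of $x_t,q_t$ given $(\Hist_{t-1},z_t)$. Before bidding, the bidder has forecasts $\hat x_t,\hat q_t:\B\to[0,1]$. It knows a number $\Err$ such that, with probability at least $1-\delta$,
\begin{equation}\label{eq:forecast}
\sum_{t}\max_{b\in\B}\Big[\Delta\big(\hat x_t(b),\bar x_t(b)\big)+\Delta\big(\hat q_t(b),\bar q_t(b)\big)\Big]\le\Err .
\end{equation}
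\end{itemize}
The next lemma, proved in Appendix~\ref{app:forecast}, supplies such forecasts.

\begin{lemma}\label{lem:forecast}
\begin{enumerate}[label=(\alph*),leftmargin=*,itemsep=1pt]
\item Suppose that $T<\infty$ and that the pairs $(x_t,p_t)$ are i.i.d., independent of $(\Hist_{t-1},z_t)$, and revealed after each round. Then \eqref{eq:forecast} can be met with $\Err=2+2(1+\log T)\log(4|\B|T/\delta)$.
\item Suppose that $(x_t,p_t)$ is a known function of the competing bids $m_t$, which are revealed after each round. Suppose that $m_t$ has law $G^\star(\cdot\mid z_t)$ given $(\Hist_{t-1},z_t)$, where $G^\star$ lies in a known finite class $\mathcal G$. Then \eqref{eq:forecast} can be met with $\Err=2\log|\mathcal G|+4\log(1/\delta)$.
\end{enumerate}
\end{lemma}

The model of~\cite{V25} is case (a) with $\F$ the constant functions. Their benchmark multiplies the mean value by the mean allocation, so it also treats the value as unrelated to the auction.

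\paragraph{Analysis setup.}
A \emph{benchmark} chooses $b_t^\star$ from $(\Hist_{t-1},z_t)$ and fresh randomness, with full knowledge of $f^\star$ and of the environment. In setting (T) it may also see $(x_t,p_t)$. It must satisfy
\begin{equation}\label{eq:bench}
\E[q_t(b_t^\star)\mid\Hist_{t-1}]\le\min\{V_t,\rho\},\qquad\text{where }V_t=\E[f^\star(z_t)x_t(b_t^\star)\mid\Hist_{t-1}] .
\end{equation}
Let $\Opt_t=\sum_{s\le t}V_s$. The \emph{regret} is $\Opt_t-W_t$, and the \emph{violations} are $S_t-W_t$ and $S_t-\rho t$. In the model of~\cite{V25}, their linear program gives a benchmark with $\Opt_T=TV$. In changing environments, a benchmark that shifts its spending freely over time cannot be matched~\cite{BG19}. We therefore require feasibility in each round, as in~\cite{G23,LPSZ24}. The benchmark may change its policy in every round at no charge.

\begin{definition}[Discovery cost]\label{def:D}
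An \emph{eluding sequence} for $f\in\F$ is a finite sequence of pairs $(z_i,f_i)\in\mathcal Z\times\F$ such that $\sum_{j<i}h^2(f_i(z_j),f(z_j))\le1$ for every $i$. For $\eps,\tau\ge0$, define
\[
D(\eps,\tau)=\sup\ \sum_i\big(f_i(z_i)-(1+\eps)f(z_i)-\tau\big)_+ ,
\]
where the supremum is over all $f\in\F$ and all eluding sequences for $f$.
\end{definition}

Here $f$ plays the role of the truth, and $f_i$ is a model that the first $i-1$ purchases cannot refute. The sum is the overpayment from buying each $z_i$ at price $f_i(z_i)$, beyond a relative tolerance $\eps$ and a per-impression tolerance $\tau$. Subsequences of eluding sequences are eluding, so we may always assume that every term is positive.

For example, take $\mathcal Z=[d]$, and let $\F$ contain the zero function and the $d$ point indicators. Then $D(\eps,\tau)\ge(1-\tau)d$. Thresholds on $[0,1]$ have $D=\infty$ for $\tau<1$. The class $\{\one_{z\ne k}:k\in\mathbb N\}$ has $D\le1$, although its eluder dimension is infinite.

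\section{Bet-RoS}\label{sec:alg}

The algorithm has two parts. Confidence sets provide an optimistic value for each impression, and a betting scheme sets the exchange rate between value and money.

\paragraph{Constructing confidence sets.}
A \emph{predictor} maps finite context sequences to $[0,1]$. Let $\mathcal N_n(\zeta)$ be the least size of a set of predictors with the following property: for all $f\in\F$ and $z_1,\dots,z_n$, some member $g$ has $|g(z_1,\dots,z_k)-f(z_k)|\le\zeta$ for all $k\le n$. This is a sequential covering number in the style of~\cite{RST15}. It is at most $|\F|$, and at most the sup-norm covering number. Fix scales $\zeta_n\in[0,1]$ and a nondecreasing sequence
\begin{equation}\label{eq:beta}
\beta_n\ge\log\mathcal N_n(\zeta_n)+2n\sqrt{\zeta_n}+\log(4n^2/\delta),\qquad\beta_0=\beta_1 .
\end{equation}
For a finite class we can take $\beta_n=\log(4n^2|\F|/\delta)$.

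At its $k$th win, the bidder records the context $z_{(k)}$ and draws a bit $\omega_k$ whose mean is the observed value. Write $P_u(1)=u$ and $P_u(0)=1-u$. Set $\C_0=\F$ and
\[
\Lambda_n(f)=\prod_{k\le n}P_{f(z_{(k)})}(\omega_k),\qquad
\C_n=\Big\{f\in\F:\Lambda_n(f)\ge e^{-\beta_n}\sup_{f'\in\F}\Lambda_n(f')\Big\}.
\]
The optimistic value in round $t$ is $\tv_t=\sup\{f(z_t):f\in\C_{N_{t-1}}\}$. The following lemma is proved in Appendix~\ref{app:width}.

\begin{lemma}\label{lem:width}
With probability at least $1-\delta$, for all $t$ and all $\eps,\tau\ge0$, we have $\tv_t\ge f^\star(z_t)$ and
\[
\sum_{s\le t}\tv_sy_s\le(1+\eps)\sum_{s\le t}f^\star(z_s)y_s+\tau N_t+32\,\beta_{N_t}D(\eps,\tau).
\]
\end{lemma}

\paragraph{Updating the bid.}
Let $\Grid=\{2^{-3},2^{-4},\dots\}$, whose elements sum to $1/4$. For each rate $\eta\in\Grid$ there is one bettor for each constraint. On an outcome with value $r$ and cost $c$, their returns are
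\[
g_{\eta,\mathrm R}(r,c)=\eta\big((1-4\eta)c-r\big),\qquad g_{\eta,\mathrm B}(r,c)=\eta\big((1-4\eta)c-\rho\big).
\]
Bettor $j$ has wealth $K_j$, initially equal to its rate. The total $K=\frac12+\sum_jK_j$ therefore starts at $1$. In phase $i\ge1$ we use $\ell_i=\Err+\log(4i^2/\delta)$ and $\alpha_i=2^{-i}\ell_i$. With the wealths held at the start of round $t$, define
\begin{equation}\label{eq:lag}
G_t(r,c)=\sum_j\frac{K_j}{K}\,g_j(r,c),\qquad \Lag_t(r,c)=\alpha_ir-G_t(r,c).
\end{equation}
Up to a positive factor and an additive constant, $\Lag_t(r,c)$ equals $\theta_tr-c$, where
\begin{equation}\label{eq:theta}
\theta_t=\frac{\alpha_iK+\sum_\eta\eta K_{\eta,\mathrm R}}{\sum_\eta\eta(1-4\eta)(K_{\eta,\mathrm R}+K_{\eta,\mathrm B})}.
\end{equation}

\begin{algorithm}[ht]
\caption{Bet-RoS}\label{alg:main}
\begin{algorithmic}[1]
\Statex \textbf{Input:} class $\F$, per-round budget $\rho$, confidence level $\delta$, forecast error $\Err$.
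\Statex \textbf{Initialize:} $i\gets1$, and $K_{\eta,\mathrm R},K_{\eta,\mathrm B}\gets\eta$ for all $\eta\in\Grid$.
\For{$t=1,2,\dots$}
\State Observe $z_t$. Compute $\tv_t$ and the multiplier $\theta_t$ of \eqref{eq:theta}.
\State In setting (T), bid $b_t=\min\{\theta_t\tv_t,1\}$. In setting (G), bid a maximizer of $\theta_t\tv_t\hat x_t(b)-\hat q_t(b)$.
\State If the bid wins, update the confidence set.
\State Set $(r_t,c_t)\gets(\tv_t\hat x_t(b_t),\ \hat q_t(b_t))$ and $K_j\gets K_j\,(1+g_j(r_t,c_t))$ for every $j$.
\State If $\log K\ge3\ell_i$, set $i\gets i+1$ and reset all wealths.
\EndFor
\end{algorithmic}
\end{algorithm}

In both settings, $b_t$ maximizes $\Lag_t(\tv_t\hat x_t(b),\hat q_t(b))$ over $b\in\B$. Let $R_t=\sum_{s\le t}r_s$ and $Q_t=\sum_{s\le t}c_s$. The next lemma holds for any adapted outcomes $(r_t,c_t)\in[0,1]^2$ fed to the bettors. It is proved in Appendix~\ref{app:pacing}.

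\begin{lemma}\label{lem:pacing}
Let $(r_t^\star,c_t^\star)\in[0,1]^2$ be adapted, with $\E[c_t^\star\mid\Hist_{t-1}]\le\min\{\E[r_t^\star\mid\Hist_{t-1}],\rho\}$. With probability at least $1-\delta$, the following implication holds. Suppose that $(r_t',c_t')\in[0,1]^2$ satisfy
\begin{equation}\label{eq:pacinghyp}
\Lag_t(r_t,c_t)\ge\Lag_t(r_t',c_t')\ \text{ for all }t,\qquad\sum_t\big[\Delta(r_t',r_t^\star)+\Delta(c_t',c_t^\star)\big]\le\Err .
\end{equation}
Then for every $\eta\in\Grid$ and every round $t$, with $i$ the phase of that round,
\[
\sum_{s\le t}r_s'\le R_t+2,\qquad i\le\log_2(R_t+4),\qquad(1-6\eta)Q_t\le\min\{R_t,\rho t\}+\frac i\eta\Big(3\ell_i+\log\frac2\eta\Big).
\]
\end{lemma}

\paragraph{Computational complexity.}
For linear or logistic models with a convex parameter set, $\log\Lambda_n$ is concave in the parameter, so $\tv_t$ is found by convex programming. For finite $T$, we can drop the bettors with $\eta<1/(128T)$ and add their initial wealth to the constant $\frac12$. They matter below only when $\eps<1/T$, where the theorem is trivial. Pacing then takes $O(\log T)$ operations per round, plus $O(|\B|)$ in setting (G).

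\paragraph{Regret and constraint violation bound.}
We can now state the main guarantee.

\begin{theorem}\label{thm:main}
There is an absolute constant $C$ with the following property. Fix any environment in setting (T) or (G), and any benchmark. With probability at least $1-5\delta$, simultaneously for all $t$, all $\eps\in(0,1]$, and all $\tau\ge0$, Algorithm~\ref{alg:main} satisfies
\begin{align*}
\max\{\Opt_t,\,S_t\}&\le(1+2\eps)\,W_t+C\Big(\beta_{N_t}D(\eps,\tau)+\tau N_t+\frac{\iota(\Err+\iota)}{\eps}\Big),\\
S_t&\le(1+2\eps)\,\rho t+C\,\frac{\iota(\Err+\iota)}{\eps},
\end{align*}
where $\iota=\log\frac{3+N_t+\Err}{\eps\delta}$.
\end{theorem}

\begin{proof}
Define the true and the forecast outcomes of the benchmark by
\[
(r_t^\star,c_t^\star)=\big(f^\star(z_t)\bar x_t(b_t^\star),\ \bar q_t(b_t^\star)\big),\qquad
(r_t',c_t')=\big(f^\star(z_t)\hat x_t(b_t^\star),\ \hat q_t(b_t^\star)\big).
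\]
We have $\E[r_t^\star\mid\Hist_{t-1}]=V_t$, and Lemma~\ref{lem:pacing} applies by \eqref{eq:bench}. We work on the intersection of the following events: \eqref{eq:forecast}, the events of Lemmas~\ref{lem:width} and~\ref{lem:pacing}, and the events of Fact~\ref{fact:mult} for the four sequences $r_t^\star$, $\tv_ty_t$, $v_ty_t$, and $p_t(b_t)y_t$. In their natural filtrations, these sequences have conditional means $V_t$, $\tv_t\bar x_t(b_t)$, $f^\star(z_t)y_t$, and $\bar q_t(b_t)$. The intersection has probability at least $1-5\delta$.

The first condition in \eqref{eq:pacinghyp} holds because $b_t$ is a maximizer, $\tv_t\ge f^\star(z_t)$, and $\Lag_t$ increases in $r$. The second follows from \eqref{eq:forecast} and the identity $\Delta(au,aw)=a\Delta(u,w)$. So the conclusions of Lemma~\ref{lem:pacing} hold.

Fix $t,\eps,\tau$, and take $\eta\in\Grid\cap(\eps/128,\eps/64]$. Put $\sigma=(\Err+\log\frac1{\eta\delta})/\eta$, and write $X\preceq Y$ for $(1-\eta)X\le Y+\sigma$. With all sums over $s\le t$, inequality \eqref{eq:amgm} and Fact~\ref{fact:mult} give
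\begin{align}
\Opt_t&\preceq\sum r_s^\star\preceq\sum r_s', & S_t&\preceq\sum\bar q_s(b_s)\preceq Q_t,\label{eq:chain1}\\
R_t&\preceq\sum\tv_s\bar x_s(b_s)\preceq\sum\tv_sy_s, & \sum f^\star(z_s)y_s&\preceq W_t.\label{eq:chain2}
\end{align}
Let $\Xi=\tau N_t+32\beta_{N_t}D(\eps,\tau)$. Combining \eqref{eq:chain2} with Lemma~\ref{lem:width} yields
\begin{equation}\label{eq:RW}
(1-3\eta)R_t\le(1+\eps)W_t+\Xi+4\sigma .
\end{equation}
Let $\sigma'=i(3\ell_i+\log\frac2\eta)/\eta$. Combining \eqref{eq:chain1} with Lemma~\ref{lem:pacing} yields
\begin{equation}\label{eq:OS}
(1-2\eta)\Opt_t\le R_t+2+2\sigma,\qquad(1-8\eta)S_t\le\min\{R_t,\rho t\}+2\sigma+\sigma' .
\end{equation}
From \eqref{eq:RW} and \eqref{eq:OS} we obtain
\[
(1-11\eta)\max\{\Opt_t,S_t\}\le(1+\eps)W_t+\Xi+6\sigma+\sigma'+2 .
\]
Our choice of $\eta$ gives $(1+\eps)/(1-11\eta)\le1+2\eps$. By \eqref{eq:chain2} we have $R_t\le2N_t+4\sigma$, so $i\le\log_2(R_t+4)=O(\iota)$ and $\ell_i=O(\Err+\iota)$. Hence $\sigma+\sigma'=O(\iota(\Err+\iota)/\eps)$, which proves the first claim. The second claim follows in the same way from the second inequality in \eqref{eq:OS}.
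\end{proof}

To read off rates, we compare $D$ with the eluder dimension $\dim_E(\tau)$~\cite{RV13}. This is the greatest length of a sequence $z_1,z_2,\dots$ for which there is an $\alpha\ge\tau$ such that each $i$ has $f,f'\in\F$ with $(f-f')(z_i)>\alpha$ and $\sum_{j<i}(f-f')^2(z_j)\le\alpha^2$. The proof of the comparison is in Appendix~\ref{app:eluder}.

\begin{proposition}\label{prop:eluder}
For $\eps\in(0,1]$ and $\tau\in(0,1)$, we have $D(\eps,\tau)\le2^{10}\dim_E(\tau)\lceil\log_2(1/\tau)\rceil/\eps$.
\end{proposition}

\begin{corollary}\label{cor:rates}
Let $A_0=\Err+1$ and $A=A_0+\beta_{N_t}\dim_E\big(\frac1{N_t+2}\big)$. On the event of Theorem~\ref{thm:main}, for all $t$,
\[
\Opt_t-W_t\le\Ot\big(\sqrt{A\,\Opt_t}+A\big),\quad S_t-W_t\le\Ot\big(\sqrt{A\,S_t}+A\big),\quad S_t-\rho t\le\Ot\big(\sqrt{A_0S_t}+A_0\big),
\]
where $\Ot$ hides powers of $\log((3+N_t+\Err)/\delta)$.
\end{corollary}

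\begin{proof}
Take $\tau=1/(N_t+2)$ and $\eps=\sqrt{A/(A+W_t)}$, which is at least $(1+N_t)^{-1/2}$. Then $\max\{\Opt_t,S_t\}-W_t\le\Ot(\sqrt{AW_t}+A)$. The first claim is trivial unless $W_t\le\Opt_t$, and the second is trivial unless $W_t\le S_t$. For the third, assume $\rho t\le S_t$ and take $\eps=\sqrt{A_0/(A_0+S_t)}$.
\end{proof}

Two cases deserve mention. In both we take $\zeta_n=n^{-2}$ in \eqref{eq:beta}.
\begin{itemize}[leftmargin=*,itemsep=1pt]
\item \emph{The model of~\cite{V25}.} Constant functions have $\dim_E\le1$ and $\beta_n=O(\log(2n/\delta))$. By Lemma~\ref{lem:forecast}(a), $A=O(\log(2T)\log(2|\B|T/\delta))$. The regret is $\Ot(\sqrt{ATV}+A)$, and both violations are $\Ot(\sqrt{AS_T}+A)$ with $S_T\le T$. Taking $\delta=1/T^2$ gives the corresponding bounds in expectation. Our logarithmic factors are larger than those of~\cite{V25}, but nothing deteriorates as $V\to0$.
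\item \emph{Linear values.} With bounded features and parameters in dimension $d$, we have $\dim_E(\tau)=O(d\log(2/\tau))$~\cite{RV13} and $\beta_n=O(d\log(2n/\delta))$. Thus $A=\Ot(d^2)$ in truthful auctions.
\end{itemize}

\begin{remark}[Exact budgets]
If $T$ is known, run the algorithm with a smaller rate $\rho'$, chosen so that the budget bound of Theorem~\ref{thm:main} is at most $\rho T$. Mixing the benchmark with the zero bid makes it feasible for $\rho'$ and keeps a fraction $\rho'/\rho$ of its value. The budget is then met exactly with high probability. Up to powers of $\log(T/\delta)$, the added regret is $\Opt_T\sqrt{A_0/(\rho T)}$.
\end{remark}

\section{Lower Bounds and the Characterization}\label{sec:lower}

All constructions in this section use Bernoulli values and second-price auctions, with ties won by the bidder. They remain valid if the bidder sees the competing bid in advance.

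\paragraph{Every class charges its discovery cost.}
Call a bidder \emph{responsive} if for each $n$ there is an $M(n)$, independent of $T$, with the following property: $\Prob(N_T>n)\ge15/16$ whenever some benchmark has $\Opt_T\ge M(n)$ surely. This is much weaker than a horizon-free regret bound. For instance, Algorithm~\ref{alg:main} with $\delta\le1/80$ is responsive for every class, by Theorem~\ref{thm:main} with $\tau=1$.

\begin{theorem}\label{thm:every}
Let $\rho=1$. For every class $\F$, every responsive bidder, all $\eps,\tau\ge0$, and every $D'<D(\eps,\tau)$, there is an adaptive environment with a finite horizon in which
\[
\E\big[S_T-(1+\eps)W_T-\tau N_T\big]\ge D'/16 .
\]
\end{theorem}

\begin{proof}
Take an eluding sequence $(z_i,f_i)_{i\le n}$ for some $f$ whose terms are positive and sum to at least $D'$. Let $M_i=\lceil M(n)/f_i(z_i)\rceil$ and $T=\sum_iM_i$. The environment $\mathsf E$ has true model $f$ and runs in blocks. Block $i$ offers context $z_i$ with competing bid $f_i(z_i)$. It ends at the first win or after $M_i$ rounds. Any rounds left at the end cannot be won.

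The environment $\mathsf E_i$ has true model $f_i$ and the same rules before block $i$. Its block $i$ always lasts $M_i$ rounds, and later rounds cannot be won. Buying all of block $i$ is a benchmark in $\mathsf E_i$, with $\Opt_T\ge M(n)$. Let $U_i$ be the event that block $i$ contains no win. In $\mathsf E_i$ this event forces $N_T\le n$, so $\Prob_i(U_i)\le1/16$.

Draw in advance the value that a win in block $j$ would reveal, for each $j<i$. In both environments, $U_i$ is the same function of these independent bits and of the bidder's randomness. The Hellinger affinity between the two laws of the bits is $\prod_{j<i}\big(1-\frac12h^2(f_i(z_j),f(z_j))\big)\ge\frac12$. By Cauchy--Schwarz,
\[
\tfrac12\le\sqrt{\Prob(U_i)\Prob_i(U_i)}+\sqrt{\Prob(U_i^c)\Prob_i(U_i^c)}\le\tfrac14+\sqrt{\Prob(U_i^c)} .
\]
So in $\mathsf E$ each block ends in a win with probability at least $1/16$. A win in block $i$ adds $f_i(z_i)-(1+\eps)f(z_i)-\tau$ to the expectation.
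\end{proof}

Thus, up to constant factors in the tolerances and the additive pacing term, Theorem~\ref{thm:main} is within a factor $O(\beta_{N_t})$ of optimal for each individual class.

\paragraph{Which classes are learnable.}
Let $T=\infty$. We say that $\F$ is \emph{horizon-free learnable} in a family of environments if, for all $\rho$ and $\delta$, there are a bidder and a nondecreasing function $\phi(u)=o(u)$ with the following property. In every environment of the family and for every benchmark, with probability at least $1-\delta$, the regret and both violations are at most $\phi(N_t+\Opt_t)$ for all $t$.

\begin{theorem}\label{thm:char}
For an arbitrary class $\F$, the following are equivalent.
\begin{enumerate}[label=(\roman*),itemsep=0pt]
\item $\F$ is horizon-free learnable in all environments of setting (T), including adaptive ones.
\item $\F$ is horizon-free learnable in i.i.d.\ second-price environments.
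\item $D(0,\tau)<\infty$ for every $\tau>0$.
\end{enumerate}
\end{theorem}

\begin{proof}
Clearly (i) implies (ii).

\emph{(iii) implies (i).} By Lemma~\ref{lem:cover}, $\log\mathcal N_n(\zeta)=O(\log n)$ for each fixed $\zeta>0$. Letting $\zeta_n\to0$ slowly, we can take $\beta_n=o(n)$ in \eqref{eq:beta}. Apply Theorem~\ref{thm:main} with $\delta/5$ in place of $\delta$. We have $W_t\le N_t$, and $\rho t\le N_t$ whenever the budget is violated. So all three errors are at most
\[
\inf_{\eps,\tau\in(0,1]}\Big[2\eps n+C\big(\beta_nD(0,\tau)+\tau n+\iota^2/\eps\big)\Big]\quad\text{at }n=N_t .
\]
This expression is nondecreasing in $n$ and is $o(n)$.

\emph{(ii) implies (iii).} Suppose that $D(0,\tau)=\infty$, and that a bidder and a function $\phi$ exist for $\rho=1$ and $\delta=1/10$.

Consider any environment in which every price exceeds the mean value by more than $\tau$. Fact~\ref{fact:mult} with $\eta\le\tau/2$ shows that, with probability at least $0.9$, we have $S_t-W_t\ge\tau N_t/2-c_\tau$ for all $t$, where $c_\tau$ depends only on $\tau$. The guarantee for the zero benchmark gives $S_t-W_t\le\phi(N_t)$. Hence there is an integer $n_0\ge1$, depending only on $\phi$ and $\tau$, such that the bidder wins at most $n_0$ auctions in total with probability at least $0.8$. Choose $M$ so that $u-\phi(n_0+u)>n_0$ for all $u\ge M\tau$.

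Let $m=10n_0$ and $\kappa=\min\{\tau^2,(10n_0)^{-2}\}$. Since $D(0,\tau)=\infty$, there are arbitrarily long eluding sequences with positive terms. Thinning one of them with Lemma~\ref{lem:thin} gives $f$ and $(z_i,f_i)_{i\le m}$ such that
\[
f_i(z_i)>f(z_i)+\tau,\qquad|f_i(z_j)-f(z_j)|\le\sqrt\kappa\quad\text{for }j<i .
\]
In particular, the $z_i$ are distinct. In each round, draw context $z_i$ with probability $\pi_i\propto\nu^i$, and set the competing bid to $f_i(z_i)$. Let $t_i=\lceil M/\pi_i\rceil$. Take $\nu>0$ so small that $t_i\sum_{j>i}\pi_j\le0.1$ for every $i$.

First let the true model be $f$. By averaging, some $i$ has the following property: with probability at least $0.8-n_0/m=0.7$, the bidder wins at most $n_0$ auctions and never wins $z_i$. A context $z_j$ with $j>i$ appears by time $t_i$ with probability at most $0.1$. So with probability at least $0.6$, the bidder has at most $n_0$ wins by time $t_i$, all on contexts $z_j$ with $j<i$.

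Now let the true model be $f_i$. Couple the two runs through the same contexts, the same bidder randomness, and a common uniform variable for the value of each win. They agree until a win reveals different values. With probability at most $n_0\sqrt\kappa\le0.1$, this happens within the first $n_0$ wins and on a context $z_j$ with $j<i$. Hence $N_{t_i}\le n_0$ with probability at least $1/2$ under $f_i$.

Under $f_i$, buying exactly the context $z_i$ is a benchmark with $\Opt_{t_i}\ge M\tau$. By the choice of $M$, the regret exceeds $\phi(N_{t_i}+\Opt_{t_i})$ whenever $N_{t_i}\le n_0$. This contradicts $\delta=1/10$.
\end{proof}

\paragraph{The rates are optimal.}
The next theorem matches both cases of Corollary~\ref{cor:rates} up to logarithms, already for i.i.d.\ auctions. Part (b) also shows that the factor $\beta_{N_t}$ in Theorem~\ref{thm:main} cannot be removed.

\begin{theorem}\label{thm:iid}
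Let $d\ge1$ and $n\ge d^2$ be integers. There are two families of i.i.d.\ second-price environments with $\rho T=2n$ and optimal benchmark value $\Opt_T\le2n$:
\begin{enumerate}[label=(\alph*),itemsep=0pt]
\item a family without contexts, for any given $T\ge4n$;
\item a family with linear values in dimension $d+1$, with $T=4n2^d$.
\end{enumerate}
If a bidder has $\Prob(W_T\ge\Opt_T/2)\ge1/2$ throughout a family, then in some member $\E[S_T-W_T]$ is at least $\sqrt n/100$ in case (a), and at least $d\sqrt n/100$ in case (b).
\end{theorem}

\begin{proof}
Let $\kappa=1/(20\sqrt n)$. Consider two models with values in $[\frac14,\frac12]$ that differ by $\kappa$ at every context. Each win contributes at most $16\kappa^2/3$ to the KL divergence between the runs. By the chain rule and Pinsker's inequality, the runs stopped at the $n$th win are within total variation distance $1/10$.

(a) The competing bid is $1/2$ with probability $4n/T$, and otherwise the auction cannot be won. If the mean value is $1/2$, then $\Opt_T=2n$, so $\Prob(N_T\ge n)\ge1/2$. If it is $1/2-\kappa$, then $\Prob(N_T\ge n)\ge0.4$, so $\E[S_T-W_T]=\kappa\,\E[N_T]\ge\sqrt n/50$.

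(b) Contexts are uniform on $\{\pm1\}^d$, and the competing bid is $1/2$. For $w\in\{\pm1\}^d$, let $f_w(z)=\frac12-\kappa\,|\{k:z_k\ne w_k\}|$, which is affine in $z$. Buying only $z=w$ is optimal and gives $\Opt_T=2n$. So $\Prob_w(N_T\ge n)\ge1/2$ for every $w$.

We apply Assouad's method. Let $X_k^{\pm}$ count the wins among the first $n$ that have $z_k=\pm1$. If $w_k=1$ and $w'$ differs from $w$ only in coordinate $k$, then
\[
\E_w[X_k^-]+\E_{w'}[X_k^+]\ge\E_w[X_k^-+X_k^+]-n/10\ge0.4\,n .
\]
On average over $w$, each coordinate is therefore wrong in at least $n/5$ wins. Each wrong coordinate adds $\kappa$ to the expected deficit, and no win reduces it. Hence some $w$ has $\E_w[S_T-W_T]\ge\kappa dn/5=d\sqrt n/100$.
\end{proof}

\section{Multiple Advertisers}\label{sec:market}

Suppose that $m\ge2$ advertisers each run Algorithm~\ref{alg:main} as in setting (T). Advertiser $k$ has its own class,  true model $f^k$, and budget rate $\rho^k$, and $\Hist_t$ is now the joint history. The highest bid wins, with ties broken arbitrarily. The winner pays a price $\pi_t$ between the two highest bids, which covers first-price and second-price auctions. Advertiser $k$ feeds its bettors the outcome $(\tv_t^ky_t^k,\pi_ty_t^k)$. The \emph{liquid welfare} is $\LW_t=\sum_k\min\{W_t^k,\rho^kt\}$.

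As a comparison, take any fractional allocation $\chi_t^k\ge0$ with $\sum_k\chi_t^k\le1$, chosen from $(\Hist_{t-1},z_t)$. Set
\[
V_t^k=\E[\chi_t^kf^k(z_t)\mid\Hist_{t-1}],\qquad\LW_t^\star=\sum_{s\le t}\sum_k\min\{V_s^k,\rho^k\}.
\]
For i.i.d.\ contexts, the best choice gives the ex-ante optimal liquid welfare.

\begin{theorem}\label{thm:welfare}
Let $\Gamma^k=\beta^k_{N_t^k}D^k(\eps,\tau)+\tau N_t^k+(\iota^k)^2/\eps$, in the notation of Theorem~\ref{thm:main} for advertiser $k$. With probability at least $1-5m\delta$, for all $t$, $\eps\in(0,1]$, and $\tau\ge0$, every advertiser satisfies the two spend bounds of that theorem, and
\[
\LW_t^\star\le(2+10\eps)\,\LW_t+O\Big(\sum_k\Gamma^k\Big).
\]
\end{theorem}

\begin{proof}
Scaling $\chi_t^k$ down, we may assume $V_t^k\le\rho^k$. Fix $k$ and drop the superscript. We apply Lemma~\ref{lem:pacing} to
\[
(r_t',c_t')=(r_t^\star,c_t^\star)=\chi_t\,\one\{\pi_t<f(z_t)\}\,\big(f(z_t),\pi_t\big).
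\]
This is allowed because $c_t^\star\le r_t^\star\le\chi_tf(z_t)$.

We check \eqref{eq:pacinghyp} on the event of Lemma~\ref{lem:width}. If the advertiser wins, then $\pi_t\le b_t\le\theta_t\tv_t$, so
\[
\theta_tr_t-c_t\ge\max\{0,\theta_tf(z_t)-\pi_t\}\ge\theta_tr_t'-c_t' .
\]
If it loses and $\pi_t\ge f(z_t)$, both outcomes are zero. If it loses and $\pi_t<f(z_t)$, then $b_t\le\pi_t<1$. In that case $\theta_tf(z_t)\le\theta_t\tv_t=b_t\le\pi_t$, so $\theta_tr_t'-c_t'\le0=\theta_tr_t-c_t$.

The proof of Theorem~\ref{thm:main} now gives \eqref{eq:RW} and both spend bounds, since here $R_t=\sum\tv_sy_s$ and $Q_t=S_t$. Moreover, $r_s'\ge\chi_s(f(z_s)-\pi_s)$. Fact~\ref{fact:mult} for $\chi_sf(z_s)$ and Lemma~\ref{lem:pacing} therefore give
\[
(1-\eta)\sum_{s\le t}V_s\le R_t+2+\sum_{s\le t}\chi_s\pi_s+\sigma .
\]
Using \eqref{eq:RW} and $\sum_{s\le t}V_s\le\rho t$, we obtain
\[
\sum_{s\le t}V_s^k\le(1+2\eps)\Big(\min\{W_t^k,\rho^kt\}+\sum_{s\le t}\chi_s^k\pi_s\Big)+O(\Gamma^k).
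\]
Sum this over $k$. The price terms total at most the revenue $\sum_kS_t^k$, which is at most $(1+2\eps)\LW_t+O(\sum_k\Gamma^k)$ by the spend bounds. Finally, $(1+2\eps)(2+2\eps)\le2+10\eps$.
\end{proof}

For $d$-dimensional linear values, optimizing $\eps$ gives $\LW_t\ge\frac12\LW_t^\star-\Ot(d\sqrt{m\LW_t^\star}+md^2)$, with logarithms in $mt/\delta$. The loss is of lower order once the optimal welfare per advertiser is large compared with $d^2$.

\section{Conclusion and Future Work}

The discovery cost decides whether an RoS-constrained bidder can learn its values at a price independent of the number of auctions. It also fixes that price up to the entropy of the class, and an optimistic bidder with betting-based multipliers attains the upper bound.

Three limitations suggest further work. The entropy factor is necessary for some classes, but we do not know for which ones. We assume that the value model is correctly specified and that competing bids say nothing about the value beyond the context. Lastly, in non-truthful auctions our forecasts use the feedback of~\cite{V25}, and horizon-free rates under win/loss feedback remain to be determined.

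\appendix

\section{Standard Concentration Results}

\begin{fact}[Ville's inequality]\label{fact:ville}
A nonnegative supermartingale that starts at $1$ ever exceeds $1/\delta$ with probability at most $\delta$.
\end{fact}

\begin{fact}\label{fact:mult}
Let $X_t\in[0,1]$ be adapted to a filtration, with conditional means $\mu_t$. With probability at least $1-\delta/2$, for all $t$ and all $\eta\in\Grid$,
\[
(1-\eta)\sum_{s\le t}X_s\le\sum_{s\le t}\mu_s+\frac1\eta\log\frac1{\eta\delta},\qquad
(1-\eta)\sum_{s\le t}\mu_s\le\sum_{s\le t}X_s+\frac1\eta\log\frac1{\eta\delta}.
\]
\end{fact}

\begin{proof}
For $x\in[0,1]$ we have $e^{\eta(1-\eta)x}\le1+\eta x$ and $e^{-\eta x}\le1-\eta(1-\eta)x$. So $\exp(\eta\sum[(1-\eta)X_s-\mu_s])$ and $\exp(\eta\sum[(1-\eta)\mu_s-X_s])$ are supermartingales. Apply Fact~\ref{fact:ville} to each at level $\eta\delta$, and sum over $\eta\in\Grid$.
\end{proof}

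\section{Proof of Lemma~\ref{lem:pacing}}\label{app:pacing}

\emph{The bettors cannot profit from the comparator.} Define
\[
\xi_{t,(\eta,\mathrm R)}=\eta\big[(1-3\eta)c_t^\star-(1-\eta)r_t^\star\big],\qquad
\xi_{t,(\eta,\mathrm B)}=\eta\big[(1-3\eta)c_t^\star-(1-\eta)\rho\big].
\]
By \eqref{eq:amgm} and the inequality $1-4\eta\le(1-3\eta)(1-\eta)$, every bettor $j$ satisfies
\begin{equation}\label{eq:gxi}
g_j(r_t',c_t')\le\xi_{t,j}+\Delta(r_t',r_t^\star)+\Delta(c_t',c_t^\star).
\end{equation}
For $j=(\eta,\mathrm R)$ we have $\xi_{t,j}^2\le\eta^2(c_t^\star+r_t^\star)$. Since $e^\xi\le1+\xi+\xi^2$ for $\xi\le1$,
\[
\E[e^{\xi_{t,j}}\mid\Hist_{t-1}]\le1+\eta(1-2\eta)\,\E[c_t^\star-r_t^\star\mid\Hist_{t-1}]\le1 .
\]
The same holds for $j=(\eta,\mathrm B)$, with $\rho$ in place of $r_t^\star$. The weights $K_j/K$ in round $t$ are determined by $\Hist_{t-1}$ and sum to at most $1$. By convexity, $\xi_t=\sum_j(K_j/K)\xi_{t,j}$ satisfies $\E[e^{\xi_t}\mid\Hist_{t-1}]\le1$.

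The phase of round $t$ is also determined by $\Hist_{t-1}$. We may therefore apply Fact~\ref{fact:ville} within phase $i$, at level $\delta/(2i^2)$. With probability at least $1-\delta$, every initial segment $I$ of every phase $i$ then has $\sum_{t\in I}\xi_t\le\log(2i^2/\delta)$. On this event, \eqref{eq:gxi} and \eqref{eq:pacinghyp} give
\begin{equation}\label{eq:comp}
\sum_{t\in I}G_t(r_t',c_t')\le\Err+\log(2i^2/\delta)=\ell_i-\log2 .
\end{equation}

\emph{Wealth certifies surplus.} Round $t$ multiplies $K$ by $1+G_t(r_t,c_t)$. Let $K_I$ be the total at the end of $I$, before any reset. Then $\log K_I\le\sum_{t\in I}G_t(r_t,c_t)$. Summing the first condition of \eqref{eq:pacinghyp} over $I$ and using \eqref{eq:comp}, we get
\[
2^{-i}\ell_i\sum_{t\in I}(r_t-r_t')\ge\log K_I-\ell_i+\log2 .
\]
Since $K_I\ge1/2$, the surplus $\sum_{t\in I}(r_t-r_t')$ is always at least $-2^i$. In a completed phase $\log K_I\ge3\ell_i$, so the surplus is at least $2^{i+1}$. If round $t$ lies in phase $i$, it follows that
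\[
R_t-\sum_{s\le t}r_s'\ge\sum_{k=1}^{i-1}2^{k+1}-2^i=2^i-4 .
\]
As $i\ge1$ and $r_s'\ge0$, this proves the first two claims.

\emph{Violation.} One round multiplies $K$ by at most $9/8$, so $K_I\le2e^{3\ell_i}$. From $\log(1+g)\ge g-g^2$ for $|g|\le1/2$, we get
\[
\log\big(1+g_{\eta,\mathrm R}(r,c)\big)\ge\eta\big[(1-5\eta)c-(1+\eta)r\big].
\]
This bettor starts the phase with wealth $\eta$ and ends $I$ with at most $K_I$. Hence
\[
\sum_{t\in I}\big[(1-5\eta)c_t-(1+\eta)r_t\big]\le\frac1\eta\Big(3\ell_i+\log\frac2\eta\Big).
\]
The bettor $(\eta,\mathrm B)$ gives the same bound with $\rho$ in place of $r_t$. Sum over the first $i$ phases and divide by $1+\eta$. The third claim follows because $\ell_i$ increases with $i$ and $(1-5\eta)/(1+\eta)\ge1-6\eta$. \qed

\section{Proof of Lemma~\ref{lem:width}}\label{app:width}

\begin{lemma}[Thinning]\label{lem:thin}
Let $a_1,\dots,a_n\ge0$, and let $\gamma_{ij}\ge0$ satisfy $\sum_{j<i}\gamma_{ij}\le\beta$ for all $i$, where $\beta\ge1$. There is a set $I\subseteq[n]$ such that $\sum_{i\in I}a_i\ge\frac1{4\beta}\sum_ia_i$, and $\sum_{j\in I,\,j<i}\gamma_{ij}\le1$ for all $i\in I$.
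\end{lemma}

\begin{proof}
Sample each index independently with probability $1/(2\beta)$. Discard a sampled $i$ if the sum of $\gamma_{ij}$ over sampled $j<i$ exceeds $1$. That sum has mean at most $1/2$ and is independent of whether $i$ is sampled. By Markov's inequality, each index is sampled and kept with probability at least $1/(4\beta)$.
\end{proof}

We first show that, with probability at least $1-\delta$, for every number $n$ of wins that is reached,
\begin{equation}\label{eq:conf}
f^\star\in\C_n\qquad\text{and}\qquad\sum_{k\le n}h^2\big(f(z_{(k)}),f^\star(z_{(k)})\big)\le8\beta_n\quad\text{for all }f\in\C_n .
\end{equation}
Fix $n$, let $\zeta=\zeta_n$, and let $g$ belong to a smallest cover. Write $g_k=g(z_{(1)},\dots,z_{(k)})$ and $u_k=f^\star(z_{(k)})$, and set $Y_k=(P_{g_k}(\omega_k)+\zeta)/P_{u_k}(\omega_k)$. Given the past and the occurrence of the $k$th win, the bit $\omega_k$ has mean $u_k$. Conditionally on this information,
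\[
\E[Y_k]\le1+2\zeta\le e^{2\sqrt\zeta},\qquad
\E\big[\sqrt{Y_k}\big]\le1-\tfrac12h^2(g_k,u_k)+\sqrt{2\zeta}\le e^{-\frac12h^2(g_k,u_k)+2\sqrt\zeta}.
\]
Apply Fact~\ref{fact:ville} to the two resulting supermartingales, and take a union bound over the cover. By \eqref{eq:beta}, with probability at least $1-\delta/(2n^2)$, every $g$ satisfies
\begin{equation}\label{eq:mle}
\sum_{k\le n}\log Y_k\le\beta_n,\qquad\sum_{k\le n}\log Y_k+\sum_{k\le n}h^2(g_k,u_k)\le2\beta_n .
\end{equation}
If $g$ covers $f$ on the observed contexts, then $\Lambda_n(f)/\Lambda_n(f^\star)\le\prod_kY_k$. So the first inequality gives $f^\star\in\C_n$. If also $f\in\C_n$, then $\sum_k\log Y_k\ge-\beta_n$, and the second inequality gives $\sum_kh^2(g_k,u_k)\le3\beta_n$. By the triangle inequality, $\sum_kh^2(f(z_{(k)}),u_k)\le6\beta_n+4n\zeta\le8\beta_n$. A union bound over $n$ proves \eqref{eq:conf}.

On this event, $\tv_t\ge f^\star(z_t)$ for all $t$. Let $n=N_t$, and choose any $f_k\in\C_{k-1}$ for $k\le n$. Apply Lemma~\ref{lem:thin} with $\beta=8\beta_n$ and
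\[
\gamma_{kj}=h^2\big(f_k(z_{(j)}),u_j\big),\qquad a_k=\big(f_k(z_{(k)})-(1+\eps)u_k-\tau\big)_+ .
\]
The selected indices form an eluding sequence for $f^\star$. Hence $\sum_ka_k\le32\beta_nD(\eps,\tau)$. Taking the supremum over each $f_k$ completes the proof. \qed

\section{Proof of Proposition~\ref{prop:eluder}}\label{app:eluder}

Take an eluding sequence $(z_i,f_i)$ for $f$ with positive terms. The sets
\[
\mathcal A_i=\Big\{g\in\F:\sum_{j<i}h^2(g(z_j),f(z_j))\le1\Big\}
\]
decrease with $i$ and contain $f$. Replacing $f_i$ by a member of $\mathcal A_i$ with a larger value at $z_i$ keeps the sequence eluding and increases the sum. We may therefore assume that $u_i=f_i(z_i)$ is at least $\frac12\sup_{g\in\mathcal A_i}g(z_i)$. For $j<i$, both $f_i(z_j)$ and $f(z_j)$ are then at most $2u_j$, so
\begin{equation}\label{eq:quad}
(f_i-f)^2(z_j)\le8u_j\,h^2(f_i(z_j),f(z_j)).
\end{equation}
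Let $a_i=u_i-f(z_i)$. Since $a_i>\eps f(z_i)+\tau$, we have $\tau<a_i\le u_i\le2a_i/\eps$. Group the indices by the integers $k,l\ge0$ for which
\[
\alpha<a_i\le2\alpha\quad\text{and}\quad2^l\alpha<u_i\le2^{l+1}\alpha,\qquad\text{where }\alpha=2^k\tau .
\]
At most $\lceil\log_2(1/\tau)\rceil$ values of $k$ occur, and $2^l<4/\eps$.

Within a group, \eqref{eq:quad} gives $\sum_{j<i}(f_i-f)^2(z_j)/\alpha^2\le2^{l+4}/\alpha$. Lemma~\ref{lem:thin} with unit weights selects at least a fraction $\alpha/2^{l+6}$ of the group. The selected contexts satisfy the definition of $\dim_E(\tau)$ at scale $\alpha$. So the group has at most $2^{l+6}\dim_E(\tau)/\alpha$ members, and its $a_i$ sum to at most $2^{l+7}\dim_E(\tau)$. The sum over $l$ is at most $2^{10}\dim_E(\tau)/\eps$. Summing over $k$ finishes the proof. \qed

\section{Finite Discovery Cost Gives Small Covers}

The construction below adapts the mistake-indexed experts of Ben-David, P\'al, and Shalev-Shwartz~\cite{BPS09}.

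\begin{lemma}\label{lem:cover}
Let $\zeta\in(0,1]$ and $m=\lceil(2D(0,\zeta/2)+1)/\zeta\rceil<\infty$. Then $\mathcal N_n(\zeta)\le(1+n(2m+1))^m$.
\end{lemma}

\begin{proof}
A predictor is specified by fewer than $m$ marked indices in $[n]$, each with a label $w_j\in\{0,\frac1{2m},\frac2{2m},\dots,1\}$. At a marked index it outputs the label. At any other index $k$ it outputs
\[
U_k=\sup\big\{f'(z_k):f'\in\F,\ |f'(z_j)-w_j|\le\tfrac1{4m}\text{ for all marked }j<k\big\},
\]
where the supremum of the empty set is $0$. There are at most $(1+n(2m+1))^m$ such predictors.

Given $f$ and $z_1,\dots,z_n$, process the indices in order. Mark $k$ if $U_k>f(z_k)+\zeta$, and label it with the grid point nearest to $f(z_k)$. The function $f$ always takes part in the supremum, and $\frac1{4m}\le\zeta$. So every output is within $\zeta$ of $f(z_k)$.

Suppose that $m$ indices get marked. Each of the first $m$ has a witness $f_k$ with $f_k(z_k)>f(z_k)+\zeta$. At earlier marked indices, $f_k$ is within $\frac1{2m}$ of $f$, so each of them contributes at most $1/m$ in $h^2$. These witnesses form an eluding sequence for $f$. At tolerance $(0,\zeta/2)$ its sum exceeds $m\zeta/2>D(0,\zeta/2)$, a contradiction.
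\end{proof}

\section{Proof of Lemma~\ref{lem:forecast}}\label{app:forecast}

(a) Forecast by the empirical means of the first $t-1$ rounds. The first round contributes at most $2$. The Bernoulli KL divergence is at least $\Delta$. So, by the Chernoff--Hoeffding bound, the average $\hat\mu$ of $n$ i.i.d.\ variables in $[0,1]$ with mean $\mu$ satisfies $\Prob(\Delta(\hat\mu,\mu)>u)\le2e^{-nu}$. Take a union bound over both functions, all bids, and all rounds. With probability at least $1-\delta$, each round $t\ge2$ contributes at most $2\log(4|\B|T/\delta)/(t-1)$. Summing over $t$ gives the claim.

(b) Let $\hat G_t$ be the posterior predictive law of $m_t$ under the uniform prior on $\mathcal G$, and forecast by expectations under $\hat G_t$. Let $\hat g_t$ and $g_t$ be densities of $\hat G_t$ and $G^\star(\cdot\mid z_t)$ with respect to a common measure, and put $d_t^2=\int(\sqrt{\hat g_t}-\sqrt{g_t})^2$. The process
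\[
\prod_{s\le t}\sqrt{\hat g_s(m_s)/g_s(m_s)}\;e^{d_s^2/2}
\]
is a supermartingale. The mixture likelihood satisfies $\prod_{s\le t}\hat g_s(m_s)/g_s(m_s)\ge1/|\mathcal G|$. By Fact~\ref{fact:ville}, $\sum_td_t^2\le\log|\mathcal G|+2\log(1/\delta)$ with probability at least $1-\delta$.

For any function $\varphi$ with values in $[0,1]$, the triangle inequality in $L^2$ gives $\Delta(\int\varphi\hat g_t,\int\varphi g_t)\le d_t^2$. Applying this to the allocation and to the payment of each bid shows that round $t$ contributes at most $2d_t^2$ to \eqref{eq:forecast}. \qed

\end{document}
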